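# Shuffling the target variable in linear models with generic confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing and Schölkopf estimate confounding from the orientation of a regression vector relative to the covariance matrix of the predictors. In one experiment they let each variable of a data set serve as the target in turn. We ask when their model can hold for several targets at once. With at least three predictors, any two targets that follow the model must have the same confounding parameter, unless both are uncorrelated with all other variables. We determine all distributions of covariance matrices for which every target follows the model. In high dimension the conclusion is stable under model errors, and if all variables are targets, the common confounding strength is an explicit function of three traces of the covariance matrix.

## 1 Introduction

Many methods for causal inference from observational data postulate that the mechanism generating the effect is generic relative to the distribution of its causes. Such a postulate concerns one designated effect. Imposing it for several variables of the same system gives several constraints on one joint distribution, and these need not be compatible.

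We study this issue for the model of Janzing & Schölkopf (2018b), in which $d$ predictors and a target share hidden sources. The regression vector is the sum of a causal and a confounding part, and the confounding strength $\beta\in[0,1]$ is the share of the latter. In their Section 8.3, the authors take each of ten MEG channels as the target and the other nine as predictors. They note that the channels cannot all be sinks of the causal graph, and they obtain estimates of $\beta$ ranging from $0$ to $1$. This raises a question that, to our knowledge, has not been asked: *which lists $\beta_1,\dots,\beta_{d+1}$ does the model allow?*

Other work on this type of model keeps the target fixed (Janzing & Schölkopf, 2018a; Liu & Chan, 2018; Janzing, 2019). This includes the consistency theory of Rendsburg et al. (2022). The closest result we know is due to Geiger & Heckerman (2002), with a refinement by Massam & Wesołowski (2006): a prior density with independent regression parameters in every ordering of at least three variables makes the precision matrix Wishart. We assume symmetry instead of independence, need no density, and allow confounding. The idea of falsifying causal conclusions through their mutual incompatibility appears in Faller et al. (2024) and Jahn & Janzing (2026).

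Our results are the following.

- For $d\ge3$, two targets that follow the model have the same confounding parameter, apart from the trivial case above (Theorem 1). In particular, the model excludes the pattern one would expect, with one unconfounded sink and confounded remaining targets. For $d=2$ the statement is false.
- Every common value is possible, including no confounding for any target. We find all priors for which every target follows the model (Theorem 2).
- For well-conditioned covariance matrices in high dimension, $k$ targets still have nearly equal $\beta$ if the hyperparameters are random and the model error is $o(\sqrt{k/d})$. This tolerance is optimal (Theorem 3).
- If all variables are targets and their causal parts stay away from zero, then, with $\tau$ the normalized trace (Theorem 4),
$$\beta\approx1-\frac1\kappa+\frac1\nu,\qquad \kappa:=\frac{\tau(\Sigma^{-2})}{\tau(\Sigma^{-1})^2}-1,\qquad \nu:=\tau(\Sigma)\tau(\Sigma^{-1})-1. \tag{1}$$

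The constraint comes from indirect paths. Regress two targets on the remaining variables, obtaining vectors $x$ and $y$. The model for the first target includes a path through the second, which gives $x$ extra variance in the direction of $y$. Only the causal part contributes to this excess. The variance of $x^Ty$ can thus be computed from either target, and the two answers must agree.

## 2 Model for confounding with several targets

Let $X_1,\dots,X_p$, with $p=d+1$, have a positive definite covariance matrix $\Sigma$. We regard $\Sigma$ as random and call its law $\mu$ the prior. Deleting row and column $j$ gives $\Sigma_{-j}$. The regression vector and residual variance of target $j$ are
$$r_j:=\Sigma_{-j}^{-1}\Sigma_{-j,j},\qquad s_j:=\Sigma_{jj}-r_j^T\Sigma_{-j}r_j .$$
The triple $(\Sigma_{-j},r_j,s_j)$ parametrizes $\Sigma$, with Jacobian $\det\Sigma_{-j}$.

For predictors $\mathbf X$ and target $Y=X_j$, the structural equations of Janzing & Schölkopf (2018b) are
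$$\mathbf X=M\mathbf Z,\qquad Y=\mathbf a^T\mathbf X+\mathbf c^T\mathbf Z. \tag{2}$$
Here $\mathbf Z$ consists of $\ell$ uncorrelated sources of unit variance, and $\mathbf a\sim\mathcal N(0,\sigma_a^2I)$ and $\mathbf c\sim\mathcal N(0,\sigma_c^2I)$ are drawn independently. We also allow independent noise in $Y$. Their Theorem 1 gives
$$r_j\sim\mathcal N(0,\sigma_a^2R_\theta),\qquad R_\theta:=I+\theta\Sigma_{-j}^{-1},\qquad\theta:=\sigma_c^2/\sigma_a^2 .$$
For pure confounding we put $\theta=\infty$ and $R_\infty:=\Sigma_{-j}^{-1}$. The variance $s_j$ involves only the component of $\mathbf c$ in $\ker M$, while $r_j$ involves only the orthogonal component. The model therefore implies the following property, even if $M$, the overall scale of $(\sigma_a,\sigma_c)$ and the noise level are random and dependent.

**Definition 1 (generic target).** Let $\theta\in[0,\infty]$. Target $j$ is *$\theta$-generic* if the conditional law of $R_\theta^{-1/2}r_j$, given $(\Sigma_{-j},s_j)$, is rotation invariant.

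Equivalently, $\mu$ is invariant under the group $G_j\cong SO(d)$ that rotates $R_\theta^{-1/2}r_j$ and fixes $(\Sigma_{-j},s_j)$. This group also preserves Lebesgue measure on symmetric matrices.

To describe its orbits, set $q_j:=r_j^TR_\theta^{-1}r_j$. Block inversion gives $\det\Sigma=s_j\det\Sigma_{-j}$ and
$$\begin{aligned}
h_0&:=\operatorname{tr}\Sigma^{-1}=\operatorname{tr}\Sigma_{-j}^{-1}+(1+q_j)/s_j,\\
h_\theta&:=\det(I+\theta\Sigma^{-1})=\det R_\theta\,\big(1+\theta(1+q_j)/s_j\big)\qquad(0<\theta<\infty),\\
h_\infty&:=\operatorname{tr}\Sigma=\operatorname{tr}\Sigma_{-j}+s_j+q_j .
\end{aligned}\tag{3}$$
Hence the $G_j$-orbit of $\Sigma$ consists of all positive definite matrices with the same $\Sigma_{-j}$, $\det\Sigma$ and $h_\theta$.

For two targets, say $1$ and $2$, we use the following coordinates. Let $A$ be the covariance matrix of $X_3,\dots,X_p$. Let $x,y\in\mathbb R^{d-1}$ be the regression vectors of $X_1,X_2$ on these variables alone. Let $c_1,c_2$ be the variances of the two residuals and $c_{12}$ their covariance. Writing $r_1=(\rho,b)$, where $\rho$ is the coefficient of $X_2$, we have
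$$x=b+\rho y,\qquad c_{12}=\rho c_2,\qquad s_1=c_1-c_{12}^2/c_2, \tag{4}$$
and symmetrically for target $2$. Knowing $\Sigma_{-1}$ is the same as knowing $(A,y,c_2)$.

## 3 Comparing two targets

We view $\mu$ as a generalized function with respect to Lebesgue measure. A smooth vector field *annihilates* $\mu$ if the derivative of $\mu$ along it is zero. For a submersion $\Phi$, let $\mathrm{vol}_\varphi$ denote the smooth measures on the fibres $\Phi^{-1}(\varphi)$ for which Lebesgue measure equals $\int\mathrm{vol}_\varphi\,d\varphi$. We need two lemmas, both proved in the appendix. The first is standard.

**Lemma 1 (constancy along fibres).** Let $\Phi$ be a submersion with connected fibres on an open set $O$. If all smooth vector fields tangent to the fibres annihilate $\mu$, then $\mu|_O=\int\mathrm{vol}_\varphi\,\pi(d\varphi)$ for some measure $\pi$ on $\Phi(O)$.

The second lists everything that two of the groups jointly preserve.

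**Lemma 2 (common invariants).** Let $d\ge3$, and let targets $1,2$ be generic with parameters $\theta_1\le\theta_2$. On $O:=\{\Sigma:(r_1,r_2)\ne0\}$ define
$$\Phi:=\begin{cases}
(A,\det\Sigma)&\text{if }\theta_1<\theta_2<\infty,\\
(A,\det\Sigma,\Sigma_{22})&\text{if }\theta_1<\theta_2=\infty,\\
(A,\det\Sigma,h_\theta)&\text{if }\theta_1=\theta_2=\theta<\infty,\\
(A,\det\Sigma,\Sigma_{11},\Sigma_{22})&\text{if }\theta_1=\theta_2=\infty.
\end{cases}$$
Then all hypotheses of Lemma 1 hold.

**Theorem 1 (equal confounding).** Let $d\geq3$. If target $1$ is $\theta_1$-generic, target $2$ is $\theta_2$-generic and $\theta_1\ne\theta_2$, then $r_1=r_2=0$ almost surely.

*Proof.* Assume $\theta_1<\theta_2$. In the coordinates $(A,x,y,c_1,c_2,c_{12})$, Lebesgue measure has density $(\det A)^2$, and
$$\det\Sigma=(c_1c_2-c_{12}^2)\det A,\qquad\Sigma_{22}=c_2+y^TAy .$$
Thus neither the density nor $\Phi$ involves $x$, and all points with $x\neq0$ lie in $O$. Every nonempty fibre therefore has infinite volume. By Lemmas 1 and 2, $\mu|_O=\int\mathrm{vol}_\varphi\,\pi(d\varphi)$. Since $\mu$ is finite, $\pi=0$. ∎

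**Example 1 (two predictors are not enough).** Let $d=2$ and let $\theta_1,\theta_2,\theta_3\geq0$ be arbitrary finite numbers. With $P:=\det\Sigma\cdot\operatorname{tr}\Sigma^{-1}$ we have
$$\det(\Sigma+\theta I)=\det\Sigma+\theta P+\theta^2\operatorname{tr}\Sigma+\theta^3 .$$
So $G_j$ preserves $P+\theta_j\Sigma_{jj}$, and it fixes the other diagonal entries. Take a density proportional to $\exp(-P-\sum_j\theta_j\Sigma_{jj})$ on $\{1\le\det\Sigma\le2\}$. It is integrable because $\|\Sigma\|\le2P^2$ there, and it makes each target $j$ $\theta_j$-generic.

## 4 Priors for which every target is generic

If target $j$ is generic, then almost surely either $r_j=0$ or all entries of $r_j$ are nonzero. In the latter case $(\Sigma^{-1})_{ij}\ne0$, and hence $r_i\neq0$, for all $i$. So when all targets are generic, almost surely either $\Sigma$ is diagonal or no $r_j$ vanishes.

By Theorem 1, only a common value of $\theta$ remains to be considered. Put
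$$\Phi_\theta:=(\det\Sigma,h_\theta)\quad(\theta<\infty),\qquad\Phi_\infty:=(\det\Sigma,\Sigma_{11},\dots,\Sigma_{pp}).$$

**Theorem 2 (all compatible priors).** Let $d\ge3$ and let $\Sigma$ be almost surely non-diagonal. All targets are $\theta$-generic if and only if $\mu$ is a mixture of the normalized measures $\mathrm{vol}_\varphi$ on level sets of $\Phi_\theta$. In particular, a prior density has this property exactly when it is almost everywhere a function of $\Phi_\theta$.

*Proof.* We first show that a level set containing a non-diagonal matrix is a compact connected manifold.

Let $\theta<\infty$. The critical points of $\Phi_\theta$ are the multiples of $I$. In terms of the logarithms $u_i$ of the eigenvalues, $h_0=\sum_i e^{-u_i}$ and $\log h_\theta=\sum_i\log(1+\theta e^{-u_i})$. On a hyperplane $\sum_iu_i=\mathrm{const}$ these functions are strictly convex and proper, with minimum where all $u_i$ agree. Their other level sets are topological spheres. Our level set is thus regular and a continuous image of $SO(p)\times S^{p-2}$.

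For $\theta=\infty$, fix the diagonal. Then $\log\det$ is strictly concave, and its only critical point is the diagonal matrix. Our level set is the boundary of a compact convex body.

Each $G_j$ preserves $\Phi_\theta$ and Lebesgue measure, and therefore each $\mathrm{vol}_\varphi$. This proves sufficiency.

For necessity we apply Lemma 1 on $O:=\{\text{all }r_j\ne0\}$, which has probability one. Let $N=p(p+1)/2$. For finite $\theta$, a level set has dimension $N-2$, and its part with $r_j=0$ lies in a manifold of dimension $N-d-1$. For $\theta=\infty$ these dimensions are $N-p-1$ and $N-p-d$. Passing to $O$ removes a closed set of codimension at least two, so the fibres remain connected.

Let $E_j$ be the space of symmetric matrices supported on row and column $j$, and let $\Psi=\Phi_\theta$. If $\theta=\infty$, require in addition a zero diagonal in $E_j$, and let $\Psi=\det$. By Lemma 2, all smooth fields with values in $(E_1+E_j)\cap\ker d\Psi$ annihilate $\mu$.

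A field $W$ tangent to the fibres can be written as $\sum_jW_j$ with $W_j\in E_j$. By (3), $d\Psi$ restricted to $E_1$ is surjective on $O$. So we can choose $W_j'\in E_1$ smoothly with $d\Psi(W_j-W_j')=0$. Then $W$ is the sum of the fields $W_j-W_j'$ and of $\sum_jW'_j\in E_1\cap\ker d\Psi$, all of which annihilate $\mu$. ∎

Two classical families illustrate the theorem; for their conditional distributions see also Dawid (1981).

**Example 2 (no target is confounded).** Let $\Sigma^{-1}$ be Wishart with identity scale. By (3), $r_j\sim\mathcal N(0,s_jI)$ given $(\Sigma_{-j},s_j)$. The null hypothesis of the test for non-confounding is then exactly true for every target, although the variables cannot all be sinks.

**Example 3 (the ICA model for every target).** For $0<\theta<\infty$ and integers $\ell,n\ge p$, take the matrix $F$ density proportional to
$$(\det\Sigma)^{(\ell-p-1)/2}\det(\Sigma+\theta I)^{-(\ell+n)/2}.$$
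By (3), the pair $(s,b):=(s_j,R_\theta^{-1/2}r_j)$ is independent of $\Sigma_{-j}$, with density proportional to
$$s^{(\ell-d)/2-1}\,(1+|b|^2+s/\theta)^{-(\ell+n)/2}.$$
A gamma integral shows that the same law arises by drawing $\sigma_a^{-2}\sim\chi^2_n$ and then, independently, $b\sim\mathcal N(0,\sigma_a^2I)$ and $s\sim\theta\sigma_a^2\chi^2_{\ell-d}$. This is model (2) with $\ell$ sources and no extra noise, simultaneously for all targets.

## 5 Allowing for model errors

Theorem 1 assumes exact symmetry and non-random $\theta_j$. In high dimension both assumptions can be relaxed. We write $\alpha=d\sigma_a^2$ and $\gamma=d\sigma_c^2$.

**Definition 2 (approximate model).** Target $j$ *follows the model up to error $\varepsilon$* if there are random variables $\alpha_j,\gamma_j\ge0$ and a random vector $\tilde r_j$ with $\mathbf E|r_j-\tilde r_j|^2\le\varepsilon^2$ such that, given $\mathcal F_j:=\sigma(\Sigma_{-j},s_j,\alpha_j,\gamma_j)$,
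$$\tilde r_j\sim\mathcal N(0,\Gamma_j),\qquad\Gamma_j:=(\alpha_jI+\gamma_j\Sigma_{-j}^{-1})/d .$$

The hyperparameters may depend arbitrarily on $\Sigma_{-j}$, and the error may depend on everything. Let $S$ be a set of $k\ge2$ such targets. We assume that, for some $L\geq1$, almost surely
$$L^{-1}I\preceq\Sigma\preceq LI,\qquad\nu\ge L^{-1},\qquad L^{-1}\le\alpha_j+\gamma_j\le L\quad(j\in S). \tag{5}$$
The bound on $\nu$, defined in (1), keeps $\Sigma$ away from multiples of $I$, where confounding is not identifiable. Following the large-$d$ formula of Janzing & Schölkopf (2018b), we set
$$\beta_j:=\frac{\gamma_j\tau(\Sigma^{-1})}{\alpha_j+\gamma_j\tau(\Sigma^{-1})}.$$
We also put
$$t_j:=(s_j,\alpha_j,\gamma_j),\qquad\eta:=d^{-1/2}+\varepsilon\sqrt{d/k}.$$

From now on, $(i,j)$ is a uniformly random ordered pair of distinct elements of $S$, independent of everything else. Expectations and $L^q$ norms $\|\cdot\|_q$ include the average over this pair. Constants $C$ depend only on $L$, and $U\approx V$ means $\|U-V\|_2\le C\eta$.

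All quantities in the statements below are bounded, so in proofs we may assume that $d$ is large and $\eta\le1$. We may also assume $\varepsilon\geq1/d$, which changes $\eta$ by a factor of at most two. With $e_j:=r_j-\tilde r_j$, Gaussian tail bounds and $|r_j|\le L^2$ then give
$$\mathbf E\big[|e_j|^2(1+|\tilde r_j|)^4\big]\le C\varepsilon^2. \tag{6}$$
For a symmetric $\mathcal F_j$-measurable matrix $Q$ with $\|Q\|\le C$, put $\zeta^0:=\tilde r_j^TQ\tilde r_j-\operatorname{tr}(Q\Gamma_j)$. Then
$$r_j^TQr_j-\operatorname{tr}(Q\Gamma_j)=\zeta^0+\zeta^e,\qquad\|\zeta^0\|_4\le Cd^{-1/2},\qquad|\zeta^e|\le C|e_j|(1+|\tilde r_j|). \tag{7}$$
In particular, $r_j^TQr_j\approx\operatorname{tr}(Q\Gamma_j)$. Finally, by eigenvalue interlacing, deleting one or two variables changes each normalized trace used below by $O(1/d)$.

The next lemma, proved in the appendix, is the precise form of the variance comparison from the introduction.

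**Lemma 3 (reciprocity).** Let $\delta:=\|t_j-t_i\|_2$. For $v=(v_0,v_1,v_2)$ define
$$D_v:=\alpha_i(v\cdot t_j)^2+\gamma_iv_0^2s_j-\alpha_j(v\cdot t_i)^2-\gamma_jv_0^2s_i .$$
Then for all $u,v\in\{0,1\}^3$,
$$\big|\mathbf E[\,u\cdot(t_j-t_i)\,D_v]\big|\le C\eta(\eta+\delta).$$

**Theorem 3 (stability).** If all targets in $S$ follow the model up to error $\varepsilon$ and (5) holds, then
$$\mathbf E(\beta_i-\beta_j)^2\le C\eta^{1/4}.$$
If moreover $\alpha_j\ge1/L$ almost surely for all $j\in S$, then
$$\|t_i-t_j\|_2+\|\beta_i-\beta_j\|_2\le C\big(d^{-1/2}+\varepsilon\sqrt{d/k}\big).$$

*Proof.* Write $g_j=\alpha_j+\gamma_j$ and $\Delta\alpha=\alpha_j-\alpha_i$, and likewise for the other parameters. Then
$$\begin{aligned}
D_{(0,1,0)}&=\alpha_i\alpha_j\Delta\alpha,\\
D_{(0,1,1)}&=\alpha_i(g_i+g_j)\Delta g-g_i^2\Delta\alpha=\alpha_j(g_i+g_j)\Delta g-g_j^2\Delta\alpha,\\
D_{(1,0,0)}&=\big(\alpha_i(s_i+s_j)+\gamma_i\big)\Delta s-s_i^2\Delta\alpha-s_i\Delta\gamma .
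\end{aligned}$$
Put $B=\eta(\eta+\delta)$ and note that $s_j\in[1/L,L]$. Lemma 3 with $u=v$ yields
$$\begin{aligned}
\mathbf E[\alpha_i\alpha_j(\Delta\alpha)^2]&\le CB,\\
\mathbf E[\alpha_i(\Delta g)^2]&\le CB+C\,\mathbf E|\Delta\alpha\,\Delta g|,\\
\mathbf E(\Delta s)^2&\le CB+C\,\mathbf E\big[|\Delta s|(|\Delta\alpha|+|\Delta\gamma|)\big].
\end{aligned}\tag{8}$$
The definition of $\beta_j$ gives
$$|\Delta\beta|\le C|\alpha_ig_j-\alpha_jg_i|\le C(\alpha_i|\Delta g|+|\Delta\alpha|). \tag{9}$$

Suppose all $\alpha_j\ge1/L$. Then (8) and Cauchy–Schwarz successively bound $\mathbf E(\Delta\alpha)^2$, $\mathbf E(\Delta g)^2$ and $\mathbf E(\Delta s)^2$ by $CB$. Thus $\delta^2\le C\eta(\eta+\delta)$, so $\delta\le C\eta$. Together with (9), this proves the second claim.

In general we still have $B\le C\eta$. The two expressions for $D_{(0,1,1)}$ show that
$$-\Delta\alpha\,D_{(0,1,1)}\ge L^{-2}(\Delta\alpha)^2-C\min(\alpha_i,\alpha_j)|\Delta\alpha| .$$
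The left side has expectation $O(\eta)$ by Lemma 3. The last term has expectation $O(\eta^{1/2})$ by the first line of (8). Hence $\mathbf E(\Delta\alpha)^2\le C\eta^{1/2}$. The second line of (8) now gives $\mathbf E[\alpha_i(\Delta g)^2]\le C\eta^{1/4}$, and (9) completes the proof. ∎

When a fixed fraction of the variables are targets, a constant spread of the $\beta_j$ thus forces a model error comparable to the regression vectors themselves. With fewer targets a smaller error suffices, and the theorem identifies its order.

**Example 4 (the scale $\sqrt{k/d}$ is optimal).** Let $k\le d/2$ and choose any $\alpha_j\in[1,2]$ and $\gamma_j\in[0,2]$. Let $\mathbf W$ consist of $p-k$ variables with diagonal covariance $\Sigma_0$ whose entries alternate between $1$ and $2$. For $j\in S$, let $X_j$ equal $b_j^T\mathbf W$ plus independent unit noise, with independent $b_j\sim\mathcal N(0,(\alpha_jI+\gamma_j\Sigma_0^{-1})/d)$. Then $r_j=(b_j,0)$ and
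$$\Gamma_j-\operatorname{Cov}(r_j\mid\mathcal F_j)=\frac1d\sum_{l\in S\setminus\{j\}}\big(\alpha_j\mathbf e_l\mathbf e_l^T+\gamma_j(\mathbf e_l-b_l)(\mathbf e_l-b_l)^T\big),$$
where $\mathbf e_l$ is the coordinate vector of $X_l$ and $b_l$ is padded with zeros. This matrix is positive semidefinite with expected trace $O(k/d)$. Adding an independent Gaussian vector with this covariance to $r_j$ yields $\tilde r_j$. So arbitrary parameter lists are possible with $\varepsilon=O(\sqrt{k/d})$.

In this example, (5) holds outside an event of exponentially small probability by standard concentration bounds. The same is true in Example 3 when $\ell/d$ and $n/d$ tend to limits above $1$, and there $\varepsilon=0$. By maximal coupling, conditioning on (5) adds only an exponentially small amount to $\varepsilon$.

## 6 Computing confounding strength $\beta$ from the spectrum

When every variable is a target, the common value of $\beta$ can be found without looking at any regression vector.

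**Theorem 4 (spectral formula).** Assume that all $p$ targets follow the model up to error $\varepsilon$, that (5) holds, and that all $\alpha_j\ge1/L$. Then
$$\Big\|\beta_j-\Big(1-\frac1\kappa+\frac1\nu\Big)\Big\|_2\le C(d^{-1/2}+\varepsilon).$$
Moreover, let $(s,\alpha,\gamma):=\frac1p\sum_lt_l$ and $m(z):=\tau((\Sigma+zI)^{-1})$. For every $z\ge0$,
$$\Big\|m(z)-\frac1{s+z+z\big(\alpha+(\gamma-\alpha z)m(z)\big)}\Big\|_2\le C(d^{-1/2}+\varepsilon). \tag{10}$$

*Proof.* Theorem 3 gives $t_j\approx(s,\alpha,\gamma)$. Put $q:=\alpha+\gamma\tau(\Sigma^{-1})$. We average the identities
$$(\Sigma^{-1})_{jj}=\frac1{s_j},\qquad(\Sigma^{-2})_{jj}=\frac{1+|r_j|^2}{s_j^2},\qquad\Sigma_{jj}=s_j+r_j^T\Sigma_{-j}r_j$$
over $j$ and apply (7). This yields
$$\tau(\Sigma^{-1})\approx\frac1s,\qquad\tau(\Sigma^{-2})\approx\frac{1+q}{s^2},\qquad\tau(\Sigma)\approx s+\alpha\tau(\Sigma)+\gamma .$$
The first two relations give $\kappa\approx q$. Multiplying the third by $\tau(\Sigma^{-1})$ gives $\nu\approx\alpha\nu+q$.

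We may divide by $\kappa$, because $\kappa\ge\nu/L^4$. Indeed, $2\nu$ and $2\kappa\,\tau(\Sigma^{-1})^2$ are the averages of $(\lambda-\lambda')^2/(\lambda\lambda')$ and $(\lambda-\lambda')^2/(\lambda\lambda')^2$ over pairs of eigenvalues. Therefore $1-\beta_j\approx\alpha/q\approx1/\kappa-1/\nu$.

For (10), the Schur complement formula and (7) give, uniformly in $z$,
$$\frac1{((\Sigma+zI)^{-1})_{jj}}=s_j+z+z\,r_j^T\Sigma_{-j}(\Sigma_{-j}+zI)^{-1}r_j\approx s+z+z\,\tau\big((\alpha\Sigma+\gamma I)(\Sigma+zI)^{-1}\big).$$
Both sides are at least $1/L$. Take reciprocals and average over $j$. ∎

Without the error term, (10) is a quadratic equation for the Stieltjes transform. It is the equation satisfied by the limiting spectrum in Example 3, the law of large $F$ matrices (Wachter, 1980). For one target, the model allows any spectrum of the predictors. Imposed on all targets, it leaves a three-parameter family.

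## 7 Discussion

The confounding parameter is introduced as a property of one target. We have shown that it is shared by all targets to which the model applies. The differing estimates for the ten MEG channels therefore cannot reflect different fixed values of $\theta$. They must come from estimation error, which can be large at $d=9$, or from a failure of the model.

In higher dimension, shuffling the target gives a model check that needs no causal ground truth. The estimators (14) below must nearly agree across targets and with (1). Agreement does not establish causality, as Example 2 shows.

Our statements concern population covariance matrices, and random hyperparameters are covered only in high dimension. We do not claim that the exponent $1/4$ in Theorem 3 is optimal. Some lower bound on $\alpha_j$ is needed for $t_i\approx t_j$, because pure confounding is preserved when single variables are rescaled.

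## 8 Appendix

### 8.1 Proof of Lemma 1

Near any point, choose a coordinate box $(\varphi,z)$ with $\Phi=\varphi$. All $z$-derivatives of $\mu$ vanish. So on this box, $\mu$ is a generalized function of $\varphi$ alone (Hörmander, 1983, Theorem 3.1.4′). The germ of this generalized function at $\varphi$ is locally constant along the fibre, and hence constant by connectedness. The germs therefore define a distribution $\pi$ on $\Phi(O)$ whose pullback is $\mu|_O$. It is positive and thus a measure, and its pullback is $\int\mathrm{vol}_\varphi\,\pi(d\varphi)$. ∎

### 8.2 Proof of Lemma 2

Both groups preserve $O$ and $\Phi$. Applying (3) to a target with $r_j\ne0$ shows that $\Phi$ is a submersion on $O$.

Let $\mathcal A$ be the family of smooth local vector fields that are tangent to the fibres and annihilate $\mu$. It is closed under sums, multiplication by smooth functions, Lie brackets, and transport by $G_1$ and $G_2$. It contains the generators of $G_j$, since their flows preserve both $\mu$ and Lebesgue measure. Where $r_j\ne0$, it therefore contains every smooth field tangent to the $G_j$-orbits.

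For the claim about vector fields, it suffices to show that $\mathcal A$ spans the tangent space of the fibre at each point. As in the Chow–Rashevskii theorem, brackets will supply the missing directions.

**Reduction to special points.** Call $\Sigma$ special if $x=y=0$ and $c_{12}>0$. Let $\Sigma\in O$, say with $r_1\ne0$. Under $G_1$, the vector $\Sigma_{-1,1}=\Sigma_{-1}r_1$ ranges over a centred ellipsoid. We can thus make its entry $\Sigma_{21}$ positive and its other entries zero. Now $r_2\ne0$, and we do the same with $G_2$. This leaves $\Sigma_{-2}$ unchanged and produces a special point. So spanning needs to be checked only at special points.

Since the groups are connected, every point is also joined within its fibre to a special point. Put $D:=c_1c_2-c_{12}^2$. The special points of a fibre correspond to the positive pairs $(c_1,c_2)$ with $c_1c_2>D$. In the four cases of the lemma, the additional constraints fix nothing, $c_2$, $c_1+c_2$, or $(c_1,c_2)$, respectively. These sets are convex, so the fibres are connected.

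**First brackets.** All fields below keep $A$ and $D$ fixed. Near a special point the remaining coordinates are $(x,y,c_1,c_2)$, with $c_{12}=\sqrt{c_1c_2-D}$. We expand $x,y$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$.

For finite $\theta$ put $\langle x,y\rangle:=x^T(I+\theta A^{-1})^{-1}y$. The Schur complement of $A+\theta I$ in $\Sigma+\theta I$ is
$$\begin{pmatrix}c_1&c_{12}\\c_{12}&c_2\end{pmatrix}+\theta\begin{pmatrix}1+\langle x,x\rangle&\langle x,y\rangle\\\langle x,y\rangle&1+\langle y,y\rangle\end{pmatrix}.$$
Hence $h_\theta$ is an increasing affine function of
$$H_\theta=c_1(1+\langle y,y\rangle)+c_2(1+\langle x,x\rangle)-2c_{12}\langle x,y\rangle+\theta\big[(1+\langle x,x\rangle)(1+\langle y,y\rangle)-\langle x,y\rangle^2\big].$$
This includes $\theta=0$, where $h_0=\operatorname{tr}A^{-1}+H_0/D$. For $\theta=\infty$ take $H_\infty=c_1+c_2+x^TAx+y^TAy$.

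Write $H=H_{\theta_1}$ and $H'=H_{\theta_2}$. For $i=1,\dots,d-1$, the fields
$$U_i=\partial_{x_i}-\frac{\partial_{x_i}H}{\partial_{c_1}H}\,\partial_{c_1},\qquad V_i=\partial_{y_i}-\frac{\partial_{y_i}H'}{\partial_{c_2}H'}\,\partial_{c_2}$$
are tangent to the orbits of $G_1$ and $G_2$, respectively, so they belong to $\mathcal A$. At special points the denominators equal $1$ and the numerators vanish. There we obtain $U_i=\partial_{x_i}$, $V_i=\partial_{y_i}$ and
$$[U_i,V_i]=(\partial_{x_i}\partial_{y_i}H)\,\partial_{c_1}-(\partial_{x_i}\partial_{y_i}H')\,\partial_{c_2}=-2c_{12}\,(m_i\partial_{c_1}-m_i'\partial_{c_2}). \tag{11}$$
Here $m_i=\lambda_i/(\lambda_i+\theta_1)$ and $m_i'=\lambda_i/(\lambda_i+\theta_2)$, read as zero for an infinite parameter.

In the four cases, the fibre has $2,1,1,0$ dimensions beyond those spanned by the $U_i$ and $V_i$. So (11) settles the last three cases. In the first case, $m_i/m_i'$ is an injective function of $\lambda_i$. Thus (11) gives two independent directions unless $A=\lambda I$.

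**The case $A=\lambda I$.** Write $m,m'$ for the common values of $m_i,m_i'$. Since $d-1\ge2$, we can consider the submanifold on which all entries of $x,y$ other than $x_1,y_2$ vanish. The fields $U_1,V_2$ are tangent to it, and there
$$U_1=\partial_{x_1}-2mx_1\Big(\theta_1+\frac{c_2}{1+my_2^2}\Big)\partial_{c_1},\qquad V_2=\partial_{y_2}-2m'y_2\Big(\theta_2+\frac{c_1}{1+m'x_1^2}\Big)\partial_{c_2}.$$
Consequently $[U_1,V_2]=4x_1y_2T$ for a smooth field $T$. With $K:=m'c_1+mc_2$, its value at the special point is
$$T=-m(K+m'\theta_2)\,\partial_{c_1}+m'(K+m\theta_1)\,\partial_{c_2}.$$
At that point, $[U_1,[V_2,[U_1,V_2]]]=4T$. This vector is parallel to (11) only if $m\theta_1=m'\theta_2$. That is impossible, because $\lambda\theta/(\lambda+\theta)$ is strictly increasing in $\theta$. ∎

### 8.3 Proof of Lemma 3

We label the random pair $(1,2)$ and use the coordinates (4). Conditioning on $\mathcal F_1$ includes conditioning on the pair.

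**A symmetric statistic.** The vector
$$\xi:=\sqrt d\,(c_{12},\,x^Ty,\,x^TAy)$$
is unchanged when the two targets are exchanged. By (4), $\xi=\sqrt d\,Nr_1$, where the bounded $\mathcal F_1$-measurable matrix $N$ acts on $z=(z_2,z')$ by
$$Nz=\big(c_2z_2,\ z_2|y|^2+y^Tz',\ z_2\,y^TAy+y^TAz'\big).$$
Here the index $2$ denotes the coordinate of the second target. We have
$$y^Tz'=z_2-c_2(\Sigma_{-1}^{-1}z)_2,\qquad y^TAz'=(\Sigma_{-1}z)_2-\Sigma_{22}z_2 .$$
Summing over the possible second targets, with the first target and $z$ fixed, therefore gives
$$\sum|Nz|^2\le C\big(|z|^2+|\Sigma_{-1}^{-1}z|^2+|\Sigma_{-1}z|^2\big)\le C|z|^2. \tag{12}$$

Split $\xi=\tilde\xi+\xi^e$ with $\tilde\xi=\sqrt dN\tilde r_1$ and $\xi^e=\sqrt dNe_1$. Given $\mathcal F_1$, the vector $\tilde\xi$ is centred Gaussian with bounded covariance. By (6) and (12),
$$\mathbf E\big[|\xi^e|^2(1+|\tilde r_1|)^2\big]\le C\eta^2,\qquad\mathbf E\big[|\tilde\xi|^2|e_1|^2(1+|\tilde r_1|)^2\big]\le C\eta^2. \tag{13}$$

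**Estimators of the parameters.** Define $\hat t_j=(s_j,\hat\alpha_j,\hat\gamma_j)$ by
$$|r_j|^2=\hat\alpha_j+\hat\gamma_j\tau(\Sigma_{-j}^{-1}),\qquad r_j^T\Sigma_{-j}r_j=\hat\alpha_j\tau(\Sigma_{-j})+\hat\gamma_j. \tag{14}$$
This system has determinant $-\nu+O(1/d)$. So $\hat t_j$ is bounded, and $u\cdot(\hat t_j-t_j)$ has the form (7). In particular, $\hat t_j\approx t_j$.

Let $\hat t_2^-$ be the same estimator computed from $\Sigma_{-1}$. It is $\mathcal F_1$-measurable, and it is the image of $(c_2,|y|^2,y^TAy)$ under a bounded linear map depending only on $A$. With $\rho'=c_{12}/c_1$, (4) gives
$$s_2=c_2-\rho'c_{12},\qquad|r_2|^2=|y|^2-2\rho'x^Ty+\rho'^2(1+|x|^2),\qquad r_2^T\Sigma_{-2}r_2=y^TAy+\rho'c_{12}.$$
All corrections are quadratic in $\xi/\sqrt d$, so $|\hat t_2-\hat t_2^-|\le C(1+|\xi|^2)/d$. Using $|\tilde\xi|^2\le Cd|\tilde r_1|^2$ and (13), we get
$$\mathbf E\big[|\hat t_2-\hat t_2^-|(1+|\tilde\xi|^2)\big]\le\frac Cd+C\,\mathbf E\big[|\xi^e|^2(1+|\tilde r_1|^2)\big]\le C\eta^2. \tag{15}$$
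Both estimators are bounded, so $\hat t_2^-\approx t_2$ as well.

**The predicted variance.** Choose the bounded vector $w=(w_0,w_1,w_2)$, depending only on $A$, such that
$$w\cdot(c_2,|y|^2,y^TAy)=v\cdot\hat t_2^-$$
as linear forms. Then $w_0=v_0$. Put $f:=w_1I+w_2A$ and
$$n:=N^Tw=(w_0c_2+y^Tfy,\ fy).$$
Let $\Lambda_j:=\alpha_jI+\gamma_jA^{-1}$. Since $z^T\Sigma_{-1}^{-1}z=z'^TA^{-1}z'+(z_2-y^Tz')^2/c_2$, we find
$$\omega_{12}:=\mathbf E[(w\cdot\tilde\xi)^2\mid\mathcal F_1]=d\,n^T\Gamma_1n=\alpha_1(v\cdot\hat t_2^-)^2+\gamma_1v_0^2c_2+y^Tf\Lambda_1fy .$$

The last term is a combination, with bounded coefficients, of the forms $y^TA^ly$ for $l=-1,0,1,2$. By (4), $y=Jr_2$ with the $\mathcal F_2$-measurable matrix $J=(x\ \ I)$, and $J\Gamma_2J^T=(\Lambda_2+\alpha_2xx^T)/d$. So (7) gives $y^TA^ly\approx\tau(A^l\Lambda_2)$, and
$$\omega_{12}\approx\alpha_1(v\cdot t_2)^2+\gamma_1v_0^2s_2+\tau(f^2\Lambda_1\Lambda_2).$$
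The trace term is symmetric in the two targets. Hence
$$\omega_{12}-\omega_{21}\approx D_v. \tag{16}$$

**Comparison with the observed statistic.** Let $\psi:=u\cdot(\hat t_1-\hat t_2)$. We claim that
$$\big|\mathbf E\big[\psi\,\big((w\cdot\xi)^2-\omega_{12}\big)\big]\big|\le C\eta(\eta+\delta). \tag{17}$$
Decompose $\psi=\psi'+\zeta^0+\zeta^e+\zeta'$, where
$$\psi'=u\cdot(t_1-\hat t_2^-),\qquad\zeta^0+\zeta^e=u\cdot(\hat t_1-t_1),\qquad\zeta'=u\cdot(\hat t_2^--\hat t_2).$$
Here $\zeta^0,\zeta^e$ and the associated matrix $Q$ are as in (7). Put $Z:=(w\cdot\tilde\xi)^2-\omega_{12}$. The four contributions to $\mathbf E[\psi Z]$ are bounded as follows.

1. $\mathbf E[\psi'Z]=0$, because $\psi'$ is $\mathcal F_1$-measurable.
2. $\mathbf E[\zeta^0Z\mid\mathcal F_1]=2d\,n^T\Gamma_1Q\Gamma_1n=O(1/d)$, by the covariance formula for Gaussian quadratic forms.
3. The variable $\zeta^e$ does not depend on the choice of the second target, so we may average $Z$ over that choice. The average is a centred quadratic form in $\tilde r_1$. Its matrix has rank below $k$ and, by (12), norm at most $Cd/k$. Its variance is thus at most $C/k$, and $|\mathbf E[\zeta^eZ]|\le C\varepsilon/\sqrt k\le C\eta^2$.
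4. $|\mathbf E[\zeta'Z]|\le C\eta^2$ by (15).

It remains to replace $\tilde\xi$ by $\xi$. Conditioning on $\mathcal F_1$ gives $\|\psi'\tilde\xi\|_2\le C\|\psi'\|_2\le C(\eta+\delta)$. The norms of $\zeta^0\tilde\xi$, $\zeta^e\tilde\xi$ and $\zeta'\tilde\xi$ are at most $C\eta$, by (7), (13) and (15), respectively. Since $\psi$ is bounded,
$$\mathbf E\big|\psi\,\big((w\cdot\xi)^2-(w\cdot\tilde\xi)^2\big)\big|\le C\|\xi^e\|_2\|\psi\tilde\xi\|_2+C\|\xi^e\|_2^2\le C\eta(\eta+\delta).$$
This proves (17).

**Conclusion.** Exchanging the targets changes the sign of $\psi$ and preserves $w\cdot\xi$. Thus $\mathbf E[\psi(w\cdot\xi)^2]=0$ and $\mathbf E[\psi\omega_{21}]=-\mathbf E[\psi\omega_{12}]$. By (17),
$$|\mathbf E[\psi(\omega_{12}-\omega_{21})]|\le C\eta(\eta+\delta).$$
We now replace $\omega_{12}-\omega_{21}$ by $D_v$. By (16), this costs at most $C\eta\|\psi\|_2\le C\eta(\eta+\delta)$. Finally we replace $\psi$ by $u\cdot(t_1-t_2)$. This costs at most $C\eta\|D_v\|_2\le C\eta\delta$, because $|D_v|\le C|t_1-t_2|$. ∎
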